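\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}

\title{Neural-Linear Bandits with an Arbitrary Deep Representation:\\
$\sqrt{KT}$ Regret on Oblivious Contexts, $K\sqrt T$ on Adaptive Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual bandits in which each of $K$ arms has its own linear head on top of a shared $d$-dimensional representation. The representation is an unknown member of a class $\Phi$, for example a deep network of any width. The best previous regret bound that is logarithmic in $|\Phi|$ is $\tilde O(K\sqrt{dT}+\sqrt{KT\log|\Phi|})$, even for i.i.d.\ contexts. We prove a regret of $\tilde O(\sqrt{dKT\log|\Phi|})$ for every class and every context sequence fixed in advance. Up to logarithms, this is $\sqrt{\log|\Phi|}$ times the minimax regret with a known representation. The algorithm explores in the last layer and tests its representation on a randomly ranked list of arms. For fixed $d$ the bound is minimax optimal up to logarithms, already for small ReLU networks with one output. If the contexts may depend on the past, we show that $\Omega(K\sqrt{dT})$ regret is unavoidable.
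\end{abstract}

\section{Introduction}
In a contextual bandit, an agent repeatedly observes a context, pulls one of $K$ arms, and sees the reward of that arm alone. A standard model gives each arm its own coefficient vector over $d$ known features \citep{li2010}. Its minimax regret over $T$ rounds is $\sqrt{dKT}$ up to logarithmic factors \citep{auer2002,acfs2002,chu2011}.

When good features are not available, they are learned by a neural network. NeuralUCB \citep{zhou2020} keeps a confidence ellipsoid over all the weights. The Neural-Linear method of \citet{riquelme2018} instead treats the last hidden layer as a feature map, and measures uncertainty only for the linear head of each arm. \citet{xu2020} named this principle deep representation and shallow exploration, and gave the first regret analysis for it. Their analysis concerns a very wide network whose weights stay near initialization, and their bound has an additional term that depends on the error of the algorithm's own iterates. It leaves open the question that motivated the method. If the representation really has to be learned, can an agent that explores in the last layer do nearly as well as one that is given the representation?

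General-purpose algorithms do not answer this question. Suppose the representation lies in a finite class $\Phi$, such as a cover of a family of networks. Running a linear bandit for each candidate under a master algorithm \citep{agarwal2017} costs a power of $|\Phi|$, which is exponential in the number of weights. Reductions to regression \citep{foster2020,simchi2022} have regret $\tilde O(\sqrt{KT\log|\mathcal F|})$ for a reward class $\mathcal F$. Here $\mathcal F$ has to describe all $K$ heads, so this bound is
\begin{equation}\label{eq:old}
\tilde O\big(K\sqrt{dT}+\sqrt{KT\log|\Phi|}\big).
\end{equation}
The number of arms is paid for twice, once in exploring them and once in estimating their heads. As a result, \eqref{eq:old} is vacuous until $T$ exceeds $K^2$. The loss is largest when the heads hold most of the parameters, as in a recommender system that learns an embedding for every item.

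In this paper, we show that learning the representation costs only a factor of $\sqrt{\log|\Phi|}$, up to logarithms in $K$ and $T$.

\noindent\textbf{Contributions.} Our results are the following.
\begin{itemize}
\item We propose Audited Neural-Linear and prove that its regret is $\tilde O(\sqrt{dKT\log|\Phi|})$ on every context sequence fixed in advance. There is no condition on width, kernels, eigenvalues or gaps. The result extends to nonlinear heads of bounded eluder-type dimension.
\item We prove an $\Omega(\sqrt{KT\log|\Phi|})$ lower bound for ReLU networks with $d=1$ and an i.i.d.\ context common to all arms. The number of arms and the complexity of the representation therefore have to multiply, even when the reward matrix has rank one.
\item We prove an $\Omega(K\sqrt{dT})$ lower bound for contexts that depend on the past, with $|\Phi|=K$. Hence the first term of \eqref{eq:old} cannot be removed by any analysis that also covers adaptive contexts.
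\end{itemize}

\subsection{Additional related work}
Representation selection with logarithmic dependence on $|\Phi|$ has been obtained under eigenvalue conditions \citep{kassraie2023}, and when every candidate is realizable \citep{papini2021}. \citet{moradipari2022} obtain it through a regression reduction, which meets the same obstacle as \eqref{eq:old}. \citet{foster2019} select among nested linear models by testing for misspecification, again under an eigenvalue condition.

\citet{zhu2022} learn a general context embedding with regret independent of $K$, but their heads are known. Unknown heads have been studied for bilinear rewards \citep{cai2023}, for finitely many clustered contexts \citep{lee2023,lu2026}, and for incoherent low-rank reward matrices \citep{jedra2024}. These results rely on the particular form of the representation. \citet{agarwal2012} prove a lower bound of order $\sqrt{KT\log|\mathcal F|/\log K}$ for reward classes with no rank constraint.

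\noindent\textbf{Notation.} We write $[K]=\{1,\dots,K\}$, $H_K=\sum_{j\le K}1/j$ and $\|z\|_{\Ab}^2=z^\top\Ab z$. We assume $K,T\ge2$ and set
\[
\iota=\log(2KT),\qquad \Lambda=\log(2T|\Phi|).
\]
The letter $C$ denotes an absolute constant whose value may change. The notation $\tilde O$ hides powers of $\iota$.

\section{Preliminaries}
This section describes the reward model and explains how deep networks fit into it.

\subsection{Neural-Linear contextual bandits}
In round $t\in[T]$, the agent sees raw features $x_{t,1},\dots,x_{t,K}$, pulls an arm $a_t$, and receives $\hat r_t=r_{t,a_t}+\xi_t$. The means satisfy $|r_{t,k}|\le1$, and $\xi_t$ is noise. The regret is
\[
R_T=\EE\sum_{t=1}^T\Big(\max_k r_{t,k}-r_{t,a_t}\Big).
\]
The Neural-Linear model is
\[
r_{t,k}=\theta_k^{*\top}\phi^*(x_{t,k}),
\]
where the representation $\phi^*$ and the heads $\theta_k^*\in\RR^d$ are unknown. Taking $x_{t,k}=x_t$ gives the architecture of \citet{riquelme2018}. Taking all heads equal gives the model of \citet{xu2020}. The contexts are \emph{oblivious} if they are fixed before the first round, and \emph{adaptive} if they may depend on earlier arms and rewards.

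\subsection{Deep neural networks}\label{sec:nets}
Let $\sigma$ be the ReLU. Consider the maps $x\mapsto\sigma(W_L\cdots\sigma(W_1x))$ on the unit ball, followed by projection onto the unit ball of $\RR^d$. Suppose that there are $p$ weights in total and that $\|W_l\|_2\le M$, where $M\ge1$. Changing each matrix by at most $\delta$ in operator norm, within this family, changes the output by at most $LM^{L-1}\delta$. By the volume bound for covering a norm ball, the family has a uniform $1/T$-cover $\Phi$ with
\begin{equation}\label{eq:cover}
\log|\Phi|\le p\log(1+2LM^LT).
\end{equation}
This is the only property of networks that our upper bound uses.

\section{Deep Representation and Audited Shallow Exploration}
Algorithm~\ref{alg:main} passes the set of arms through a chain of independent modules. Each module either pulls one of the arms it is given, or estimates their rewards so that the poor ones can be discarded. A module learns only from its own pulls. The chain follows the layered elimination of \citet{auer2002}, with sampling rates inversely proportional to the gaps as in \citet{abe1999}.

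A module (Algorithm~\ref{alg:module}) works in epochs. In epoch $q$ it freezes a representation $\phi_q$, drawn from a distribution $P_q$ on $\Phi$. It makes \emph{exploration} pulls to learn the heads, and \emph{audit} pulls to decide whether $\phi_q$ should be replaced.

\noindent\textbf{Shallow exploration.} Let $S=\lceil\log_2K\rceil$ and $n_s=2^{S-s}$ for $s=0,\dots,S$. Write $z_{t,k}=\phi_q(x_{t,k})$. For every stage $s$ and arm $k$, the module keeps
\[
\Ab_{s,k}=K^{-1}\mathbf I+\sum_u z_{u,k}z_{u,k}^\top,\qquad
\bb_{s,k}=\sum_u\hat r_uz_{u,k},
\]
where $u$ ranges over the rounds stored for $(s,k)$ so far in this epoch. The width of arm $k$ at stage $s$ is $w_{t,s,k}=\|z_{t,k}\|_{\Ab_{s,k}^{-1}}$.

Given a nonempty set $\cA_t$ of arms, put $\cA_t^0=\cA_t$. Let $\cA_t^{s+1}$ consist of the $\min\{|\cA_t^s|,\lfloor n_s/2\rfloor\}$ arms of $\cA_t^s$ with the largest widths $w_{t,s,k}$, with ties broken by index. Then $|\cA_t^s|\le n_s$ and $\cA_t^{S+1}=\emptyset$. Each arm is estimated at the last stage that contains it:
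\begin{equation}\label{eq:est}
\mu_{t,k}=\operatorname{clip}_{[-1,1]}\big(z_{t,k}^\top\Ab_{s,k}^{-1}\bb_{s,k}\big),
\qquad k\in\cA_t^s\setminus\cA_t^{s+1}.
\end{equation}

\noindent\textbf{Auditing the representation.} At the start of an epoch, the module ranks the $K$ arms uniformly at random. It audits the arm of rank $j$ at a rate proportional to $1/j$.

To see why, suppose that $\phi_q$ fits the rewards badly. If the misfit is concentrated on one unknown arm, then all arms need to be sampled. If it is spread over all arms, then uniform sampling hides it in the noise of fitting $K$ heads, and it is better to watch a single arm. The random ranking handles both cases and everything between them. It makes the total misfit visible on one arm, where only one head has to be fitted. This is a version of Levin's work investment strategy \citep{goldreich2017}. Sampling by inverse empirical rank was used for best-arm identification by \citet{abbasi2018}.

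Let $\Theta$ be a $1/T$-net of the unit ball, contained in the ball, with $|\Theta|\le(3T)^d$. Put $\cH=\{z\mapsto\theta^\top z:\theta\in\Theta\}$ and $B=\log(3KT^3|\cH|)$. For $\phi,\psi\in\Phi$, define
\begin{align*}
\ell_{t,k}(\phi)&=\frac14\min_{h\in\cH}\sum_u\big(\hat r_u-h(\phi(x_{u,k}))\big)^2,\\
V_t(\psi,\phi)&=\exp\Big(\max_k\big[\ell_{t,k}(\phi)-\ell_{t,k}(\psi)\big]-2B\Big),
\end{align*}
where $u\le t$ ranges over the audits of arm $k$ in the current epoch. We say that $\phi$ is \emph{refuted} at the first round $\tau(\phi)$ of the epoch in which
\begin{equation}\label{eq:refute}
\sum_{\psi\in\Phi}P_q(\psi)V_t(\psi,\phi)>1.
\end{equation}
The epoch ends at $\tau_q=\tau(\phi_q)$, and the next distribution is
\begin{equation}\label{eq:update}
P_{q+1}(\psi)\ \propto\ P_q(\psi)\Big(\one\{\tau(\psi)>\tau_q\}+\tfrac14V_{\tau_q-1}(\psi,\phi_q)\Big).
\end{equation}
The first term keeps the candidates that outlasted $\phi_q$, and it limits the number of epochs. The second term rewards candidates for their evidence against $\phi_q$, and it limits the total misfit. Test \eqref{eq:refute} is a mixture likelihood ratio test in the spirit of \citet{wasserman2020}. Following one random expert for as long as possible is a familiar device for limiting switches \citep{geulen2010}.

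\begin{algorithm}[t]
\caption{Audited Neural-Linear}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta>0$. Set $I=\max\{0,\lfloor\log_2(1/\eta)\rfloor\}$, $\gamma_i=2^{-i}$ and $\alpha_i=\eta/\gamma_i$.
\STATE Start independent copies of Algorithm~\ref{alg:module} with rates $\alpha_1,\dots,\alpha_I$.
\FOR{$t=1,\dots,T$}
\STATE $\cA\leftarrow[K]$
\FOR{$i=1,\dots,I$}
\STATE Call module $i$ with the raw features and $\cA$. If it pulls an arm, go to round $t+1$.
\STATE Otherwise receive $(\mu_k)_{k\in\cA}$ and set $\cA\leftarrow\{k\in\cA:\mu_k\ge\max_{j\in\cA}\mu_j-\gamma_i\}$.
\ENDFOR
\STATE Pull any arm in $\cA$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Estimation Module with Rate $\alpha\in(0,1]$}\label{alg:module}
\begin{algorithmic}[1]
\STATE Let $P_1$ be uniform on $\Phi$. To start epoch $q$, clear all data, draw $\phi_q\sim P_q$, and independently draw a uniform ranking of $[K]$.
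\STATE On a call with $\cA_t$, toss two independent coins, each showing heads with probability $\alpha$.
\IF{the first coin shows heads}
\STATE Draw $j\in[K]$ with probability $1/(jH_K)$. If the arm of rank $j$ is in $\cA_t$, pull it and record an audit. Otherwise pull any arm in $\cA_t$ and ignore the reward.
\STATE If $\phi_q$ is refuted, apply \eqref{eq:update} and start epoch $q+1$ at the next call.
\ELSIF{the second coin shows heads}
\STATE Draw $s\in\{0,\dots,S\}$ and then $j\in[n_s]$ uniformly. If $j\le|\cA_t^s|$, pull the $j$-th arm $k$ of $\cA_t^s$ and store the round for $(s,k)$. Otherwise pull any arm in $\cA_t$ and ignore the reward.
\ELSE
\STATE Return the estimates \eqref{eq:est}.
\ENDIF
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Comparison with Neural-LinUCB.} Like the algorithm of \citet{xu2020}, ours freezes the representation within an epoch and computes widths from $d\times d$ matrices. Their representation is trained on the arms that it helped to select. In our modules, the audit data do not depend on which $\phi_q$ was drawn. All candidates therefore face the same test, and by the time $\phi_q$ fails, at least half of the mass of $P_q$ has typically failed too.

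\section{Main Theory}
We need two assumptions.

\begin{assumption}\label{asp:obl}
The features $x_{t,k}$ and means $r_{t,k}$ are fixed before the first round. Each pair $(t,k)$ has a fixed mean-zero $1$-subGaussian noise distribution, and $\xi_t$ is a fresh draw from the distribution of $(t,a_t)$.
\end{assumption}
By conditioning, this covers i.i.d.\ contexts and any other context process that ignores the agent.

\begin{assumption}\label{asp:real}
The class $\Phi$ is finite and known, and its members map into the unit ball of $\RR^d$. There are $\phi^*\in\Phi$ and heads with $\|\theta_k^*\|_2\le1$ such that $|r_{t,k}-\theta_k^{*\top}\phi^*(x_{t,k})|\le1/T$ for all $t,k$.
\end{assumption}
The tolerance $1/T$ allows $\Phi$ to be a cover of an infinite class.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asp:obl} and~\ref{asp:real}, Algorithm~\ref{alg:main} with $\eta=\sqrt{\iota^5dK\Lambda/T}$ satisfies
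\[
R_T\le C\iota^{7/2}\sqrt{dKT\log(2T|\Phi|)}.
\]
The expected number of representations that it draws is at most $C\iota\Lambda$.
\end{theorem}

\begin{remark}
When $\log|\Phi|\le K$, Theorem~\ref{thm:main} improves \eqref{eq:old} by a factor of $\sqrt{K/\log|\Phi|}$, up to logarithms. For larger classes, \eqref{eq:old} is at least as good. For the networks of Section~\ref{sec:nets}, inequality \eqref{eq:cover} gives regret $\tilde O(\sqrt{dKTpL\log(2M)})$ at every width. The true weights need not be close to any initialization.
\end{remark}

The heads need not be linear. Let $\cH$ be any finite class of functions with values in $[-1,1]$, and define $B$ from it as before. Set
\begin{equation}\label{eq:width}
w(z;z_1,\dots,z_n)^2=\min\bigg\{1,\ \max_{h,h'\in\cH}\frac{(h(z)-h'(z))^2}{1+\sum_{i\le n}(h(z_i)-h'(z_i))^2}\bigg\}.
\end{equation}
Let $D\ge1$ be an upper bound on $\sum_iw(z_i;z_1,\dots,z_{i-1})^2$ over all sequences of length at most $T$. This is the generalized form \citep{agarwal2023} of the eluder dimension \citep{russo2013}. It concerns the heads alone. For each $(s,k)$, we now use the width \eqref{eq:width} and the least-squares fit in $\cH$, both computed from the stored rounds.

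\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{asp:obl} holds. Suppose also that there are $\phi^*\in\Phi$ and $h_k^*\in\cH$ with $|r_{t,k}-h_k^*(\phi^*(x_{t,k}))|\le2/T$ for all $t,k$. Then the modified algorithm with $\eta=\sqrt{\iota^4DBK\Lambda/T}$ satisfies
\[
R_T\le C\iota^3\sqrt{DBKT\log(2T|\Phi|)}.
\]
\end{theorem}

We next show that the dependence on $K$, $T$ and $|\Phi|$ is optimal.

\begin{theorem}\label{thm:lower}
Let $K\ge100$, $n\ge4\log K$ and $T\ge Kn$. There is a class $\Phi$ of $2^n$ ReLU networks, each with $O(n)$ weights and biases and with $d=1$, such that every algorithm has
\[
R_T\ge\sqrt{KTn}/60
\]
on some instance satisfying Assumption~\ref{asp:real}. The rewards are in $\{-1,1\}$, and the contexts are i.i.d.\ and common to all arms.
\end{theorem}

\begin{remark}
For a known representation, the factor $\sqrt d$ is also necessary when $T\ge Kd^2$. This follows by placing a separate $K$-armed bandit on each coordinate \citep{acfs2002}. Thus Theorem~\ref{thm:main} is optimal up to logarithms for fixed $d$, and also for fixed $|\Phi|$. We do not determine the optimal rate when $d$ and $|\Phi|$ grow together.
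\end{remark}

Finally, the assumption of oblivious contexts cannot be dropped.

\begin{theorem}\label{thm:adaptive}
Let $d\ge2$ be even and $T\ge K^2d^2$. There are a class with $|\Phi|=K$ and an adaptive rule for choosing contexts such that every algorithm has
\[
R_T\ge K\sqrt{dT}/40
\]
on some instance satisfying Assumption~\ref{asp:real}, with rewards in $\{-1,1\}$.
\end{theorem}

\begin{remark}
The bound \eqref{eq:old} holds for adaptive contexts \citep{foster2020}. For this class and large $T$, the minimax regret on adaptive contexts is therefore $K\sqrt{dT}$ up to logarithms. On oblivious contexts it is $\tilde O(\sqrt{dKT})$.
\end{remark}

\section{Conclusions}
We determined the minimax regret of Neural-Linear bandits over general representation classes, for fixed last-layer width and up to logarithmic factors. Shallow exploration attains it when combined with randomized audits of the representation. The result is statistical: the audit searches over $\Phi$ and $\cH$, and we do not claim an efficient implementation for deep networks. Two questions remain open. One is to obtain the same rate from a standard training oracle. The other is to find the joint dependence on $d$ and $|\Phi|$.

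\appendix
\section{Proof of the Main Theory}
We first state two lemmas about a single module with rate $\alpha$. In both, the calls to the module and their sets $\cA_t$ are fixed in advance. We renumber the calls as $1,\dots,T'$, where $1\le T'\le T$. Assumption~\ref{asp:real} implies the approximation condition of Theorem~\ref{thm:general} for the linear class $\cH$, so the audits can be treated in the same way for both theorems.

Let $N$ be the number of epochs, and let $t_q$ be the first round of epoch $q$. Set $\tau(\phi)=T'+1$ if $\phi$ is never refuted. Within epoch $q$, define the misfits
\[
\Gamma_{t,k}(\phi)=\min_{h\in\cH}\sum_{u=t_q}^{t}\one\{k\in\cA_u\}\big(r_{u,k}-h(\phi(x_{u,k}))\big)^2,
\qquad
\Gamma_q=\sum_{k=1}^K\Gamma_{\tau_q-1,k}(\phi_q).
\]
These sums count every arm offered to the module, whether or not it is pulled. The first lemma shows that the audits control them.

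\begin{lemma}\label{lem:audit}
We have $\EE N\le C\Lambda$ and $\EE\sum_{q\le N}\Gamma_q\le C\iota^3KB\Lambda/\alpha$.
\end{lemma}

Let $\epsilon_t=\max_{k\in\cA_t}|\mu_{t,k}-r_{t,k}|$ if the module returns estimates in round $t$, and let $\epsilon_t=0$ otherwise. The second lemma shows that a small misfit makes the estimates accurate for all arms at once.

\begin{lemma}\label{lem:explore}
For linear heads,
\[
\EE\sum_t\epsilon_t^2\le C\,\EE\Big[\iota^4dKN/\alpha+\iota\sum_q\Gamma_q\Big].
\]
For the modified algorithm of Theorem~\ref{thm:general},
\[
\EE\sum_t\epsilon_t^2\le CD\,\EE\Big[\iota^2BKN/\alpha+\iota\sum_q\Gamma_q\Big].
\]
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
Give each module its own independent copy of the noise. This does not change the law of the interaction, since only one reward is seen in each round. The calls to module $i$ are then determined by the randomness of modules $1,\dots,i-1$. Conditionally on that randomness, both lemmas apply.

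Let $Q=\iota^5dK\Lambda$ for Theorem~\ref{thm:main} and $Q=\iota^4DBK\Lambda$ for Theorem~\ref{thm:general}, so that $\eta=\sqrt{Q/T}$. For linear heads we have $B\le Cd\iota$. In both cases, the errors $\epsilon_{t,i}$ of module $i$ therefore satisfy
\begin{equation}\label{eq:module}
\EE\sum_t\epsilon_{t,i}^2\le CQ/\alpha_i.
\end{equation}

Fix a round. Let $b_i$ be the largest mean reward among the arms given to module $i$, and suppose that this module returns estimates. Every surviving arm has mean at least
\[
b_i-\gamma_i-2\epsilon_{t,i}\ge b_i-2\gamma_i-\epsilon_{t,i}^2/\gamma_i.
\]
The best arm survives if $2\epsilon_{t,i}\le\gamma_i$. The arm with the largest estimate always survives, and its mean is at least $b_i-2\epsilon_{t,i}$. Hence
\[
b_i-b_{i+1}\le2\epsilon_{t,i}\one\{2\epsilon_{t,i}>\gamma_i\}\le4\epsilon_{t,i}^2/\gamma_i.
\]
Suppose module $j$ makes the pull, where $j=I+1$ denotes the last line of Algorithm~\ref{alg:main}. The two displays bound the regret of the round by
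\[
4\gamma_j+4\sum_{i<j}\epsilon_{t,i}^2/\gamma_i.
\]
This also holds for $j=1$, because $4\gamma_1=2$. Module $i$ pulls with probability at most $2\alpha_i$. Using \eqref{eq:module}, $\alpha_i\gamma_i=\eta$, $\gamma_{I+1}\le\eta$ and $I\le\iota$, we obtain
\[
R_T\le\sum_{i=1}^I\Big(8\alpha_i\gamma_iT+\frac{CQ}{\alpha_i\gamma_i}\Big)+4\gamma_{I+1}T\le C\iota\sqrt{QT}.
\]
The bound on the number of representations follows by summing $\EE N\le C\Lambda$ over the modules.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x_t$ be uniform on $\{0,1\}^n$, and let $\Phi$ consist of the parities $\chi_s(x)=(-1)^{s^\top x}$ for $s\in\{0,1\}^n$. With $z=\sigma(s^\top x)$, we have
\[
\chi_s(x)=1-2\sigma(z)+4\sum_{j=1}^{n-1}(-1)^{j+1}\sigma(z-j).
\]
Thus each parity is a ReLU network of the stated size. All rewards take values in $\{-1,1\}$.

Let $\PP_0$ be the law of the interaction when all heads are zero. Choose an arm $k^*$ whose number of pulls $N^*$ satisfies $\EE_0N^*\le T/K$. Put $m=\lceil10T/K\rceil\le11T/K$ and $\Delta^2=n/(10m)\le1/100$. Draw $s$ uniformly, and let $\phi^*=\chi_s$ and $\theta_k^*=\Delta\one\{k=k^*\}$. Write $\PP$ for the resulting law.

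Consider a modified process in which only the first $m$ pulls of $k^*$ have nonzero means. The event $\{N^*\ge m\}$ has the same probability in this process as under $\PP$. Let $J_t$ indicate that round $t$ is one of these pulls. The likelihood ratio of the modified process with respect to $\PP_0$ is $\bar Y_T$, where
\[
\bar Y_t=2^{-n}\sum_sY_{s,t},\qquad
Y_{s,t}=\prod_{u\le t}\big(1+J_u\Delta\hat r_u\chi_s(x_u)\big).
\]
Under $\PP_0$, both $\bar Y_t$ and $Y_{s,t}^2(1+\Delta^2)^{-\sum_{u\le t}J_u}$ are martingales. In particular, $\EE_0Y_{s,t}^2\le e^{m\Delta^2}=e^{n/10}$. The parities are orthonormal and $x_t$ is independent of the past, so
\begin{align*}
\EE_0\bar Y_T^2-1
&=\Delta^2\sum_t\EE_0\bigg[J_t\Big(2^{-n}\sum_sY_{s,t-1}\chi_s(x_t)\Big)^2\bigg]\\
&\le T\Delta^22^{-n}e^{n/10}
\le\frac{Kn}{100}2^{-n}e^{n/10}
\le\frac{ne^{-n/3}}{100}<0.012.
\end{align*}
Here we used $K\le e^{n/4}$. The total variation distance between the modified process and $\PP_0$ is therefore at most $0.1$.

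Markov's inequality gives $\PP_0(N^*\ge m)\le0.1$. Hence $\PP(N^*\ge m)\le0.2$ and $\EE N^*\le m+0.2T\le0.31T$. The agent earns at most $0.31\Delta T$ in expectation. The best arms earn at least $\Delta T/2$. The regret averaged over $s$ is thus at least $0.19\Delta T\ge\sqrt{KTn}/60$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
A raw feature is a pair $(i,z)$ consisting of a type $i\in[K]$ and a unit vector $z\in\RR^d$. Let $\Phi$ consist of the $K$ maps $(i,z)\mapsto\one\{i=j\}z$, for $j\in[K]$. Draw the true index $j^*$ uniformly. Split the coordinates into $d/2$ blocks of size two, and let
\[
\theta_k^*=\Delta(v_{k,1},\dots,v_{k,d/2}),\qquad \Delta=\frac K6\sqrt{\frac dT},
\]
where the $v_{k,b}$ are independent and uniform on the unit circle. The condition on $T$ gives $\|\theta_k^*\|_2\le1$.

Let $F_t$ be the history of features, arms and rewards through round $t$. In round $t$, assign the $K$ types to the arms by a fresh uniform permutation, and draw a uniform block $b$. An arm $k$ of type $i$ receives a unit vector supported on block $b$ and orthogonal to $\EE[v_{k,b}\mid F_{t-1},j^*=i]$. We choose this vector by a fixed rule. The context rule uses the prior and the history, but not the realized parameters.

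Condition on $j^*$, the history, the current features and the chosen arm. By construction the reward has mean zero, so it is a fair sign. The agent's expected reward is therefore zero. Moreover, the conditional law of each new observation does not depend on $j^*$, so $F_T$ is independent of $j^*$. In particular, the expected number of pulls of type $j^*$ is $T/K$.

A sign with mean $r$ has divergence at most $r^2$ from a fair sign. The independence of the $v_{k,b}$ and the chain rule for mutual information give
\[
\sum_{k,b}\mathrm I(v_{k,b};F_T\mid j^*)\le\mathrm I\big((v_{k,b})_{k,b};F_T\mid j^*\big)\le\Delta^2T/K.
\]
The average of the $Kd/2$ terms on the left is at most $1/18$.

In round $t$, the arm $k$ of type $j^*$ and the block $b$ form a uniform pair, independent of the past and of the parameters. Given this pair, the vector $z$ of that arm is a function of $(F_{t-1},j^*)$. If $v_{k,b}$ were independent of $z$, the mean of $\max\{z^\top v_{k,b},0\}$ would be $1/\pi$. All other arms have mean zero. Pinsker's and Jensen's inequalities now yield
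\[
\EE\max_kr_{t,k}\ge\Delta\Big(\frac1\pi-\sqrt{\frac{1}{2\cdot18}}\Big)\ge0.15\Delta.
\]
The regret averaged over the prior is at least $0.15\Delta T=K\sqrt{dT}/40$.
\end{proof}

\section{Proof of Technical Lemmas}
We realize the randomness of a module as follows. Each epoch has an independent \emph{audit table}. It contains a ranking, and a first coin, a rank $j$ and audit noise for every round up to $T'$. The second coins, the exploration indices and the exploration noise are independent of these tables and of the draws of $\phi_q$.

Because the calls are fixed, the table of epoch $q$ defines $\ell_{t,k}(\phi)$ and $\tau(\phi)$ for every $\phi$, even beyond the end of the epoch. Given the earlier epochs, these quantities are independent of $\phi_q$.

\subsection{Proof of Lemma~\ref{lem:audit}}
We start with the property of random rankings that the audit needs.

\begin{lemma}\label{lem:rank}
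Fix $y_1,\dots,y_K\ge0$ and $\delta\in(0,1)$. For a uniform ranking, with probability at least $1-\delta$,
\[
\sum_ky_k\le KH_K\big(1+\log(1/\delta)\big)\max_k\frac{y_k}{\operatorname{rank}(k)}.
\]
\end{lemma}
\begin{proof}
Relabel so that $y_1\ge\dots\ge y_K$, and choose $j$ to maximize $jy_j$. Then $\sum_ky_k\le H_Kjy_j$. Let $m=\lceil(K/j)\log(1/\delta)\rceil$. The probability that none of the arms $1,\dots,j$ has rank at most $m$ is at most $(1-j/K)^m\le\delta$. Otherwise the maximum in the statement is at least $y_j/m$. Finally, $m\le(K/j)(1+\log(1/\delta))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:audit}]
\emph{Concentration within an epoch.} Condition on the tables and representations of epochs $1,\dots,q-1$. Given the ranking, an arm $k\in\cA_u$ is audited with probability $\rho_k=\alpha/(H_K\operatorname{rank}(k))$, independently over $u$. Let
\[
\bar\ell_{t,k}(\phi)=\ell_{t,k}(\phi)-\frac14\sum_u\xi_u^2,
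\]
where the sum is over the same audits as in $\ell_{t,k}$.

Fix $\phi,h,k$, and let $\delta_u=r_{u,k}-h(\phi(x_{u,k}))$. An audit contributes $(\delta_u^2+2\delta_u\xi_u)/4$ to the centered loss of $h$. The subGaussian bound gives
\[
\EE e^{-(\delta_u^2+2\delta_u\xi_u)/4}\le e^{-\delta_u^2/8},\qquad
\EE e^{(\delta_u^2+2\delta_u\xi_u)/4}\le e^{3\delta_u^2/8}.
\]
Since $\delta_u^2\le4$, we also have $1-\rho_k+\rho_ke^{-\delta_u^2/8}\le e^{-\rho_k\delta_u^2/16}$. Multiplying over rounds and summing over $h$ proves the first inequality below. Taking $h=h_k^*$, for which $|\delta_u|\le2/T$, proves the second:
\begin{equation}\label{eq:mgf}
\EE\exp\big(\rho_k\Gamma_{t,k}(\phi)/16-\bar\ell_{t,k}(\phi)\big)\le|\cH|,\qquad
\EE\exp\big(\bar\ell_{t,k}(\phi^*)\big)\le3.
\end{equation}

Consider the following four events. Each is required to hold for all $t_q-1\le t\le T'$, and the first two for all $k$:
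\begin{align}
\bar\ell_{t,k}(\phi^*)&\le B,\label{eq:e1}\\
\bar\ell_{t,k}(\phi_q)&\ge\rho_k\Gamma_{t,k}(\phi_q)/16-B,\label{eq:e2}\\
\sum_k\sum_\psi P_q(\psi)e^{-\bar\ell_{t,k}(\psi)}&\le e^B,\label{eq:e3}\\
\sum_k\Gamma_{t,k}(\phi_q)&\le\frac{KH_K^2(1+3\log T)}{\alpha}\max_k\rho_k\Gamma_{t,k}(\phi_q).\label{eq:e4}
\end{align}
They hold trivially at $t=t_q-1$. By \eqref{eq:mgf}, Markov's inequality and a union bound, each of the first three fails with probability at most $3KT|\cH|e^{-B}=T^{-2}$. Lemma~\ref{lem:rank} with $\delta=T^{-3}$ gives the same bound for the fourth. For \eqref{eq:e2} and \eqref{eq:e4}, we use that $\phi_q$ is independent of the table. There are at most $T$ epochs, so all these events hold in all epochs with probability at least $1-4/T$.

By \eqref{eq:e1} and \eqref{eq:e3},
\[
\sum_\psi P_q(\psi)V_t(\psi,\phi^*)\le e^{-2B}\sum_ke^{\bar\ell_{t,k}(\phi^*)}\sum_\psi P_q(\psi)e^{-\bar\ell_{t,k}(\psi)}\le1.
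\]
Thus $\phi^*$ is never refuted. Put $v_q=V_{\tau_q-1}(\phi^*,\phi_q)$. By \eqref{eq:e1} and \eqref{eq:e2},
\[
\log v_q\ge\max_k\rho_k\Gamma_{\tau_q-1,k}(\phi_q)/16-4B.
\]
Together with \eqref{eq:e4}, this gives
\begin{equation}\label{eq:misfit}
\Gamma_q\le\frac{C\iota^3K}{\alpha}(\log v_q+4B).
\end{equation}

\emph{The weight of the true representation.} Since $\phi_q$ is not yet refuted at $\tau_q-1$, the normalizing constant in \eqref{eq:update} is at most
\[
Z_q=P_q\{\psi:\tau(\psi)>\tau(\phi_q)\}+\tfrac14.
\]
Given the earlier epochs and the current table, $\tau(\cdot)$ is a fixed function and $\phi_q\sim P_q$. For independent $\psi,\phi\sim P_q$, symmetry gives $\PP(\tau(\psi)>\tau(\phi))\le1/2$. Hence $Z_q$ has conditional mean at most $3/4$ given the earlier epochs.

Set $Z_q=3/4$ for $q>N$. Then $\prod_{q\le n}(4Z_q/3)$ is a nonnegative supermartingale. By its maximal inequality, with probability at least $1-1/T$,
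\begin{equation}\label{eq:ville}
\prod_{q\le n}Z_q\le T(3/4)^n\qquad\text{for all }n.
\end{equation}

Suppose that \eqref{eq:ville} holds and that \eqref{eq:e1}--\eqref{eq:e4} hold in every epoch. For $q<N$ we have
\[
P_{q+1}(\phi^*)\ge P_q(\phi^*)(1+v_q/4)/Z_q.
\]
In the last epoch, $P_N(\phi^*)v_N\le1$, because \eqref{eq:refute} fails for $\phi_N$ at $\tau_N-1$. Therefore
\[
\frac54\ge P_N(\phi^*)\Big(1+\frac{v_N}4\Big)\ge\frac{(4/3)^{N-1}}{T|\Phi|}\prod_{q\le N}\Big(1+\frac{v_q}4\Big).
\]
Taking logarithms gives
\[
N\log(4/3)+\sum_{q\le N}\log(1+v_q/4)\le\Lambda.
\]
It follows that $N\le4\Lambda$ and $\sum_q\log v_q\le\Lambda+N\log4$. Summing \eqref{eq:misfit} yields $\sum_q\Gamma_q\le C\iota^3KB\Lambda/\alpha$.

The remaining event has probability at most $5/T$. On it we use $N\le T$ and $\sum_q\Gamma_q\le4KT$. Taking expectations completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:explore}}
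We use two known facts about ridge regression.

\begin{lemma}\label{lem:ridge}
Let $\lambda>0$, $z_i\in\RR^d$ with $\|z_i\|_2\le1$, and $y_i\in\RR$. Put
\[
\Ab_i=\lambda\mathbf I+\sum_{j\le i}z_jz_j^\top,\qquad
\theta_i=\Ab_i^{-1}\sum_{j\le i}y_jz_j,\qquad
w_i=\|z_i\|_{\Ab_{i-1}^{-1}}.
\]
Then
\begin{align}
\sum_{i\le n}\min\{1,w_i^2\}&\le2d\log(1+n/\lambda),\label{eq:potential}\\
\sum_{i\le n}\frac{(y_i-\theta_{i-1}^\top z_i)^2}{1+w_i^2}
&=\min_\theta\Big\{\lambda\|\theta\|_2^2+\sum_{i\le n}(y_i-\theta^\top z_i)^2\Big\}.\label{eq:identity}
\end{align}
\end{lemma}
Inequality \eqref{eq:potential} follows from Lemma~11 of \citet{abbasi2011}. Identity \eqref{eq:identity} appears in \citet{zhdanov2013}. To check it, note that the objective for $i-1$ points equals its minimum plus $\|\theta-\theta_{i-1}\|_{\Ab_{i-1}}^2$. Adding the $i$-th square raises the minimum by exactly the $i$-th term on the left.

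\begin{proof}[Proof of Lemma~\ref{lem:explore}]
Condition on all audit tables and all $\phi_q$. This fixes the epochs and the first coins. Below, $t$ ranges over the rounds whose first coin shows tails. We bound the error of the estimates in all these rounds, whether or not they are returned.

In each epoch, let $h_k^\circ$ attain $\Gamma_{\tau_q-1,k}(\phi_q)$, and put $\zeta_{t,k}=r_{t,k}-h_k^\circ(z_{t,k})$. Under the conditioning these are fixed numbers. A refutation can occur only at an audit, so
\begin{equation}\label{eq:zeta}
\sum_t\sum_{k\in\cA_t}\zeta_{t,k}^2\le\Gamma:=\sum_q\Gamma_q.
\end{equation}

Let $\mathcal S_s$ be the set of pairs $(t,k)$ stored at stage $s$. Given the past, each $k\in\cA_t^s$ is stored at stage $s$ with probability $\kappa_s=\alpha/((S+1)n_s)$. Hence, for any $y_{t,k}\ge0$ determined before the exploration draws of round $t$,
\begin{equation}\label{eq:sampling}
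\EE\sum_t\sum_{k\in\cA_t^s}y_{t,k}=\kappa_s^{-1}\,\EE\sum_{(t,k)\in\mathcal S_s}y_{t,k}.
\end{equation}
The sets $\cA_t^s$ and $\mathcal S_s$ and the widths do not depend on the exploration noise.

\emph{Widths.} Write $\bar w=\min\{1,w\}$, and let $s(t,k)$ be the last stage containing $k$. If $s(t,k)=s$, then at least $\lfloor n_s/2\rfloor+1$ arms of $\cA_t^s$, including $k$, have width at least $w_{t,s,k}$. Thus
\[
\bar w_{t,s,k}^2\le\frac2{n_s}\sum_{j\in\cA_t^s}\bar w_{t,s,j}^2.
\]
Let $G=2d\log(1+KT)$ for linear heads and $G=D$ for general heads. For one epoch, stage and arm, the stored values of $\bar w^2$ sum to at most $G$. This follows from \eqref{eq:potential} or from the definition of $D$. By \eqref{eq:sampling},
\begin{equation}\label{eq:widthsum}
\EE\sum_t\max_{k\in\cA_t}\bar w_{t,s(t,k),k}^2
\le\sum_{s=0}^S\frac{2NKG}{n_s\kappa_s}
=\frac{2(S+1)^2NKG}{\alpha}.
\end{equation}

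\emph{Linear heads.} The error before clipping at stage $s$ is $\nu_{t,s,k}+m_{t,s,k}$, where
\[
\nu_{t,s,k}=z_{t,k}^\top\Ab_{s,k}^{-1}\sum_uz_{u,k}\xi_u,\qquad
m_{t,s,k}=z_{t,k}^\top\Ab_{s,k}^{-1}\sum_uz_{u,k}r_{u,k}-r_{t,k}.
\]
The sums are over the earlier rounds stored for $(s,k)$ in this epoch. Given the exploration draws, $\nu_{t,s,k}$ is $w_{t,s,k}$-subGaussian. Let $\beta=2\log(2KT^2)$. With probability at least $1-1/T$, we have $\nu_{t,s,k}^2\le\beta w_{t,s,k}^2$ for all $t$, all $k\in\cA_t$ and $s=s(t,k)$. On this event,
\begin{equation}\label{eq:pointwise}
(\mu_{t,k}-r_{t,k})^2\le2\beta\bar w_{t,s,k}^2+\frac{4m_{t,s,k}^2}{1+w_{t,s,k}^2}.
\end{equation}
Indeed, if $w_{t,s,k}\le1$, the left side is at most $2\nu_{t,s,k}^2+2m_{t,s,k}^2$. Otherwise it is at most $4\le2\beta$. The failure event adds at most $4$ to the expected total squared error.

For each epoch, stage and arm, apply \eqref{eq:identity} with the noiseless labels $r_{u,k}$ and $\lambda=1/K$. Bound the minimum by its value at the coefficient vector of $h_k^\circ$, which has norm at most one. Using \eqref{eq:sampling} twice and then \eqref{eq:zeta}, we get
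\[
\EE\sum_t\sum_{k\in\cA_t^s}\frac{m_{t,s,k}^2}{1+w_{t,s,k}^2}
\le\kappa_s^{-1}\Big(N+\EE\sum_{(t,k)\in\mathcal S_s}\zeta_{t,k}^2\Big)
\le\frac{2K(S+1)N}{\alpha}+\Gamma.
\]
Summing over $s$ bounds the contribution of the second term of \eqref{eq:pointwise}. Inequality \eqref{eq:widthsum} bounds the first. Since $S+1\le C\iota$, $\beta\le C\iota$ and $G\le2d\iota$, the first claim follows after averaging over the audits.

\emph{General heads.} Fix $t$, $k\in\cA_t$ and $s=s(t,k)$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the Euclidean norm and inner product over the earlier rounds stored for $(s,k)$ in this epoch. By a union bound, with probability at least $1-1/T$,
\[
\langle\xi,h-h_k^\circ\rangle\le\sqrt{2B}\,\|h-h_k^\circ\|
\]
for all such $t,k$ and all $h\in\cH$. On this event, the least-squares fit $\hat h$ satisfies
\[
\|\hat h-r\|^2\le\|\zeta\|^2+2\sqrt{2B}\,\|\hat h-h_k^\circ\|.
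\]
Since $\|\hat h-h_k^\circ\|^2\le2\|\hat h-r\|^2+2\|\zeta\|^2$, it follows that $\|\hat h-h_k^\circ\|^2\le8\|\zeta\|^2+32B$.

For every stage $s$, let $U_{t,s,k}$ denote this stored misfit $\|\zeta\|^2$. By \eqref{eq:width} and the bound $|\hat h-h_k^\circ|\le2$,
\[
(\mu_{t,k}-r_{t,k})^2\le2\zeta_{t,k}^2+CB\,w_{t,s,k}^2+C\,w_{t,s,k}^2U_{t,s,k}.
\]
The first two terms are controlled by \eqref{eq:zeta} and \eqref{eq:widthsum}. For the third, $U_{t,s,k}$ is at most its value at the end of the epoch. Using \eqref{eq:sampling} twice and the definition of $D$, we obtain
\[
\EE\sum_t\sum_{k\in\cA_t^s}w_{t,s,k}^2U_{t,s,k}
\le\kappa_s^{-1}D\,\EE\sum_{(t,k)\in\mathcal S_s}\zeta_{t,k}^2\le D\,\Gamma.
\]
The failure event again adds at most $4$. Summing over $s$ and averaging over the audits proves the second claim.
\end{proof}

\end{document}
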